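# Asymptotics of sliced inverse regression with small slices for Markov time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsing and Carroll (1992) proved that Li's two-slice estimate of $\Lambda=E\{\operatorname{cov}(X|Y)\}$ is asymptotically normal for an i.i.d. sample, assuming four moments and regularity of three conditional moment functions. We extend their theorem to time series, for any fixed number of observations per slice. The data may be a function of a stationary Markov chain whose $\beta$-mixing coefficients decay faster than every power, and lagged responses may serve as predictors. We require that pairs of responses, on the uniform scale, have densities and fall within $x$ of each other with probability $O(x^\gamma)$, and that $E|X|^r<\infty$ with $\gamma(1-2/r)>1/2$. For i.i.d. data four moments suffice. With no smoothness assumption, the estimate is asymptotically normal about $\Lambda+B_n$, where $B_n$ is deterministic and depends only on the marginal law. This bias does not move the dimension reduction space, which is therefore estimated at rate $n^{-1/2}$ when its dimension is known. A counterexample shows that the constant $1/2$ cannot be lowered. The main step is a central limit theorem for sums whose weights depend on the ranks modulo the slice size.

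*Key words and phrases.* Absolute regularity, concomitants, dimension reduction, Markov chain, sliced inverse regression.

## 1. Introduction

Consider observations $(X_t,Y_t)$, $t=1,\dots,n$, each distributed as $(X,Y)$, where $Y$ is a real response and $X\in\mathbf R^p$. Sliced inverse regression [Li (1991)] looks for a few linear combinations $\Theta^TX$ that carry all the information in $X$ about $Y$. Write $\Omega=\operatorname{cov}(X)$, $m(y)=E(X|Y=y)$ and
$$\Lambda=E\{\operatorname{cov}(X|Y)\}=\Omega-\operatorname{cov}\{m(Y)\}.$$
The method estimates the space $\mathcal S=\Omega^{-1}\operatorname{range}(\Omega-\Lambda)$. Li showed that $\mathcal S$ lies in the column space of $\Theta$ if $E(X|\Theta^TX)$ is linear. The two spaces then coincide when their dimensions agree.

Fix an integer $c\ge2$. Order the data by $Y$, breaking ties at random, and let $X_{(j)*}$ be the concomitant of $Y_{(j)}$. Let $C_j$ be the sample covariance matrix, with divisor $c-1$, of $X_{(j)*},\dots,X_{(j+c-1)*}$. We study
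$$\hat\Lambda_n=\frac cn\sum_{i=1}^{[n/c]}C_{(i-1)c+1}, \tag{1.1}$$
which for $c=2$ is Li's two-slice estimate.

Hsing and Carroll (1992, Theorem 2.3) obtained the normal limit of $n^{1/2}(\hat\Lambda_n-\Lambda)$ for $c=2$ and i.i.d. data. Besides $E|X|^4<\infty$, they imposed variation and tail conditions on $m$, and variation conditions on the conditional second and fourth moments. Zhu and Ng (1995) treated other slice sizes, fixed or growing, under conditions of the same kind. The high-dimensional theory of Lin, Zhao and Liu (2018) uses i.i.d. data and a stability condition on $m$. Statistics built from *all* adjacent pairs of concomitants have been studied following Chatterjee (2021). For these, limit theorems without smoothness are known in the i.i.d. case [Lin and Han (2022), Kroll (2024)]. The closest to ours is that of Chhaibi, Gamboa and Pellegrini (2026), for bounded variables, whose bias term is the analogue of our $B_n$. For dependent data, Matilainen, Croux, Nordhausen and Oja (2017) developed a time series version of the method, and Loubes and Yao (2008) studied a kernel version under smoothness assumptions. We know of no limit theorem for (1.1) under serial dependence.

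Our goal is such a theorem, and there are two obstacles. First, the proof of Hsing and Carroll rests on the conditional independence of the concomitants given the responses. This fails completely when $X_t=(Y_{t-1},\dots,Y_{t-p})^T$, since the responses then determine the predictors. Second, $\hat\Lambda_n$ is not a local statistic. Moving one response shifts every slice boundary between its old and new positions. Hence neither the deletion of short time blocks nor the usual theory of nearest neighbor statistics applies to it.

We expand the indicator of the slice boundaries in $c$th roots of unity. The term for the root $1$ is local and has a martingale approximation. For the other roots, we show that the last few percent of the observations randomize the slice boundaries enough to produce an independent normal limit.

Section 2 gives the limit theorem and its consequence for $\mathcal S$. Section 3 shows that our condition on near ties is sharp, apart from a boundary case. The Appendix contains the technical results.

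## 2. Asymptotics of $\hat\Lambda_n$

Theorem 2.1 is the main result. Corollary 2.2 says when the centering can be replaced by $\Lambda$, and Corollary 2.3 shows that the centering is irrelevant for estimating $\mathcal S$. Throughout, $p$ and $c$ are fixed.

Let $F$ be the distribution function of $Y$, and put
$$U_t=F(Y_t-)+U_t'\{F(Y_t)-F(Y_t-)\},$$
where the $U_t'$ are i.i.d. uniform and independent of the data. Then $U_t$ is uniform, $Y_t=F^{-1}(U_t)$, and ordering by $U$ is ordering by $Y$ with random tie-breaking. *Condition* (M) consists of the following.

**(M1)** $(X_t,Y_t)$ is a fixed measurable function of $\xi_t$, where $\{\xi_t\}$ is a stationary Markov chain on a Polish space. Its $\beta$-mixing coefficients satisfy $\beta_k=O(k^{-a})$ for every $a>0$.

**(M2)** For each $k\ge1$, $(U_0,U_k)$ has a density. For some $\gamma\in(0,1]$ and $C<\infty$,
$$\sup_{k\ge1}P\{|U_k-U_0|\le x\}\le Cx^\gamma,\qquad x>0.$$

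**(M3)** $E|X|^r<\infty$ for some $r>4$ with $\gamma(1-2/r)>1/2$.

*Condition* (I) is that the data are i.i.d. with $E|X|^4<\infty$. In that case we set $r=4$.

Let $P_0$ and $E_0$ refer to an i.i.d. sample from the law of $(X,Y)$. Let $C_j^m$ be $C_j$ computed with $m(Y_t)$ in place of $X_t$, and define
$$B_n=n^{-1}E_0\sum_{j=1}^{n-c+1}C_j^m .$$
Put $\varepsilon=X-m(Y)$ and $V(y)=E(\varepsilon\varepsilon^T|Y=y)$. For a function $g$ of one observation and a symmetric matrix $A$, write
$$\sigma^2(g)=\sum_{k=-\infty}^\infty\operatorname{cov}(g_0,g_k),\qquad \tau_A^2=E\operatorname{tr}\{AV(Y)AV(Y)\},$$
where $g_k$ is the value of $g$ at time $k$.

**Theorem 2.1.** *Assume* (M) *or* (I). *Let $A$ be symmetric, and let $h$ satisfy $Eh(X,Y)=0$ and $E|h(X,Y)|^{r/2}<\infty$. Then*
$$n^{1/2}\operatorname{tr}\{A(\hat\Lambda_n-\Lambda-B_n)\}+n^{-1/2}\sum_{t=1}^nh(X_t,Y_t)\to_d\mathcal N\Big(0,\ \sigma^2(\varepsilon^TA\varepsilon+h)+\frac{2\tau_A^2}{c-1}\Big).$$
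*In particular, $n^{1/2}(\hat\Lambda_n-\Lambda-B_n)$ has a centered normal limit.*

**Remarks.** (i) Under (I), with $c=2$ and $h=0$, the variance is that of Hsing and Carroll. Serial dependence changes only its first term. It affects neither $B_n$ nor $\tau_A^2$.

(ii) Condition (M2) is easy to check. Suppose that $Y_t$ has a conditional density given the earlier responses, bounded by a constant, and that $E|Y|^a<\infty$. Then the pair densities exist, and for every $T>0$,
$$P\{|U_k-U_0|\le x\}\le P\{|Y|>T\}+C\int_{-T}^TP\{|F(y)-U_0|\le x\}\,dy\le C(T^{-a}+Tx).$$
So (M2) holds with $\gamma=a/(a+1)$. If $X_t=(Y_{t-1},\dots,Y_{t-p})^T$, then (M3) holds as soon as $Y$ has a moment of order greater than $5$. For example, (M) holds for the stationary solution of $Y_t=g(\Theta^TX_t)+e_t$, with i.i.d. normal errors and any bounded measurable $g$. Indeed, $(Y_t,\dots,Y_{t-p})$ then satisfies Doeblin's condition.

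(iii) We do not treat growing $c$ or $p$, and we do not know whether the Markov property can be dropped.

We need some notation for the proof. Let $Z_t=(X_t,U_t)$ have law $\pi$, and call $u$ the *location* of $z=(x,u)$. Write $\pi g=\int g\,d\pi$, let $\|\cdot\|_a$ be the norm of $L^a(\pi)$, and put $s=r/2$. For a sequence of random variables, define the subadditive quantity
$$\|R_n\|_*=\limsup_{n\to\infty}E\min(1,n^{-1/2}|R_n|).$$

A *run* is a set of $c$ observations with consecutive ranks. For a real kernel $\zeta$ of $c$ arguments, let $\zeta_j=\zeta(Z_{(j)*},\dots,Z_{(j+c-1)*})$ be its value on the $j$th run. For $\omega$ in the group $\mathbb T$ of $c$th roots of unity, put
$$S_\omega=\sum_{j=1}^{n-c+1}\omega^{j-1}\zeta_j,\qquad S'=\sum_{\omega\ne1}S_\omega .$$
Thus $S_1+S'$ is $c$ times the sum of the $\zeta_j$ with $j\equiv1\pmod c$. We call $w\ge0$ an *envelope* of $\zeta$ if $|\zeta(z_1,\dots,z_c)|\le\sum_aw(z_a)$. Lemmas A.4 and A.7 under (M), and Lemma A.8 under (I), give
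$$\|S_1-E_0S_1\|_*+\|S'\|_*\le C\|w\|_s, \tag{2.1}$$
where $C$ does not depend on $\zeta$ or $w$.

**Proof of Theorem 2.1.** Take the kernel for which $\zeta_j=\operatorname{tr}(AC_j)$, so that $n\operatorname{tr}(A\hat\Lambda_n)=S_1+S'$. Under $P_0$, the conditional mean of $C_j$ given the locations is $C_j^m$ plus the average of $V$ over the run. All but $2(c-1)$ observations belong to exactly $c$ runs. Also $E_0\max_t|V(Y_t)|=o(n^{1/2})$, because $E|V(Y)|^2<\infty$. Therefore
$$E_0S_1=n\operatorname{tr}\{A(\Lambda+B_n)\}+o(n^{1/2}),$$
and it suffices to find the limit of $n^{-1/2}\Xi_n$, where
$$\Xi_n=S_1-E_0S_1+S'+\sum_th(X_t,Y_t).$$

Fix $\delta\in(0,1)$. Choose a Lipschitz function $m^\circ$ on $[0,1]$, a bounded function $f$ with $E\{f(Z)|U\}=0$, and a bounded $h^\circ$ with $\pi h^\circ=0$, such that
$$\|m(Y)-m^\circ(U)\|_r+\|\varepsilon-f\|_r+\|h-h^\circ\|_s\le\delta .$$
For $f$ one can truncate $\varepsilon$ and subtract its conditional mean. Define $\zeta^\circ$ and $\Xi_n^\circ$ from $X^\circ=m^\circ(U)+f(Z)$ and $h^\circ$. The kernel $\zeta-\zeta^\circ$ has the envelope
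$$w=C\{\delta^{-1}|X-X^\circ|^2+\delta(|X|^2+|X^\circ|^2)\},$$
and $\|w\|_s\le C\delta$. By (2.1) and the variance bound (A.2), which under (I) holds with $a=2$, we have $\|\Xi_n-\Xi_n^\circ\|_*\le C\delta$.

Dropping $m^\circ$ changes $\zeta_j^\circ$ by at most a constant times $U_{(j+c-1)}-U_{(j)}$. It therefore changes $\Xi_n^\circ$ by $O(1)$. The remaining kernel is
$$\frac1c\sum_af(z_a)^TAf(z_a)-\frac1{c(c-1)}\sum_{a\ne b}f(z_a)^TAf(z_b).$$
Its first part contributes $\sum_t\{(f^TAf)(Z_t)-\pi(f^TAf)\}+O(1)$ to $\Xi_n^\circ$. Theorem A.9, applied with $-A$, now shows that $n^{-1/2}\Xi_n^\circ$ has a centered normal limit with variance
$$\sigma^2(f^TAf+h^\circ)+\frac2{c-1}E\operatorname{tr}\{AV_f(U)AV_f(U)\},\qquad V_f(U)=E(ff^T|U).$$
As $\delta\to0$ this tends to the stated variance, since $\sigma^2$ is continuous on $L^s(\pi)$. Theorem 4.2 of Billingsley (1968) completes the proof. □

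The conditions of Hsing and Carroll on $m$ are as follows. First, on each compact interval, the supremum of $\sum_i|m(y_{i})-m(y_{i-1})|$ over $n$-point partitions is $o(n^{1/4})$. Second, in each tail $|m(x)-m(y)|\le|\tilde m(|x|)-\tilde m(|y|)|$, for a nondecreasing $\tilde m$ with $\tilde m^4(y)P\{|Y|>y\}\to0$. Their Lemma A.3 shows that, for an i.i.d. sample, these conditions imply
$$D_n:=\sum_{j=2}^n|m(Y_{(j)})-m(Y_{(j-1)})|^2=o_p(n^{1/2}). \tag{2.2}$$

**Corollary 2.2.** *Assume* (M) *or* (I). *Then $B_n\to0$. The matrix $n^{1/2}(\hat\Lambda_n-\Lambda)$ has a centered normal limit if and only if $n^{1/2}\operatorname{tr}B_n\to0$. This is the case under the conditions of Hsing and Carroll on $m$.*

**Proof.** We have $\sum_j\operatorname{tr}C_j^m\le CD_n$. Approximating $m\circ F^{-1}$ in $L^2$ by a Lipschitz function gives $E_0D_n=o(n)$, so $B_n\to0$. The equivalence follows from Theorem 2.1, because $B_n$ is nonnegative definite.

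For the last assertion, apply the theorem to an i.i.d. sample from $(m(Y),Y)$. Here $\varepsilon=0$ and $\Lambda=0$, while $B_n$ is unchanged. So the estimate equals $B_n+o_p(n^{-1/2})$. By (2.2) it is also $o_p(n^{-1/2})$. □

Thus Theorems 2.1 and 2.3 of Hsing and Carroll are special cases, and their conditions on the higher conditional moments are not needed.

Let $\hat\Omega_n$ be the sample covariance matrix of the $X_t$. For symmetric $\Omega',\Lambda'$, let $\Pi(\Omega',\Lambda')$ be the orthogonal projection onto the span of the eigenvectors of $\Omega'^{-1}(\Omega'-\Lambda')$ belonging to its $K$ largest eigenvalues.

**Corollary 2.3.** *Assume* (M) *or* (I). *Suppose that $\Omega$ is nonsingular and that $\mathcal S$ has dimension $K$, $1\le K<p$. Then $\Pi(\Omega,\Lambda)$ is the projection onto $\mathcal S$, and*
$$n^{1/2}\{\Pi(\hat\Omega_n,\hat\Lambda_n)-\Pi(\Omega,\Lambda)\}$$
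*has a centered normal limit. No condition on $m$ is required.*

**Proof.** The matrix $\Omega^{-1}(\Omega-\Lambda)$ has $K$ positive eigenvalues, and the others vanish. Hence $\Pi(\Omega,\Lambda)$ projects onto $\mathcal S$, and $\Pi$ is continuously differentiable near $(\Omega,\Lambda)$.

Almost surely $m(Y)-EX$ lies in the range of $\Omega-\Lambda$, so this range contains that of $B_n$. Since $B_n\to0$, for large $n$ the matrix $\Omega-\Lambda-B_n$ is nonnegative definite and has the same range as $\Omega-\Lambda$. Consequently
$$\Pi(\Omega,\Lambda+B_n)=\Pi(\Omega,\Lambda).$$
Theorem 2.1, with $h$ a centered quadratic form in $X-EX$, shows that $n^{1/2}(\hat\Omega_n-\Omega,\hat\Lambda_n-\Lambda-B_n)$ has a centered normal limit. Now expand $\Pi$ about $(\Omega,\Lambda+B_n)$ and use the continuity of its derivative. □

## 3. Near ties and rough curves

This section has two purposes. We show that the inequality in (M3) cannot be relaxed, except possibly to allow equality. We then show that Corollary 2.3 applies in cases where $\hat\Lambda_n$ converges very slowly.

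**Theorem 3.1.** *Let $r>4$ and $0<\gamma<1$ satisfy $\gamma(1-2/r)<1/2$. There is a sequence with $p=1$ that satisfies* (M1), (M2) *and $E|X|^r<\infty$, for which $X$ is independent of $Y$, so that $B_n=0$, and yet for every $c\ge2$,*
$$n^{1/2}(\hat\Lambda_n-\Lambda)\to_p-\infty .$$

**Proof.** Choose $0<a<\gamma/r$ with $\gamma-2a<1/2$. Cut time into consecutive clusters by a stationary renewal process whose cluster sizes are $3$ or $4$ with equal probability. Give each cluster a uniform variable $W$, a fair sign, and a variable $D$ with $P\{D\le x\}=x^\gamma$ on $[0,1]$. Give each time $t$ a uniform variable $W_t$. All of these are independent. Put
$$Y_t=W+DW_t\pmod 1,\qquad X_t=\pm D^{-a}.$$

Take as state the size of the current cluster, the position in it, its three variables and $W_t$. Size and position form a finite irreducible aperiodic chain, so (M1) holds. Also $E|X|^r<\infty$, and $Y_t$ is uniform and independent of $X_t$. Responses in different clusters are independent. Within a cluster, given $D$, the difference $Y_k-Y_0\pmod1$ is independent of $Y_0$ and has density at most $2/D$. Since $E\min(1,4x/D)\le Cx^\gamma$, (M2) holds.

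Now
$$n\hat\Lambda_n=\sum_tX_t^2-\frac2{c-1}\sum X_tX_{t'}+O(\max_tX_t^2),$$
where the second sum is over pairs lying in one slice. The first and last terms together are $n\Lambda+O_p(n^{1/2})$. Given everything but the signs, the pairs from different clusters have a centered sum with variance at most $C\sum_tX_t^4=O_p(n)$. The pairs from a common cluster give positive terms.

Put $d_n=1/(n\log n)$, and call a cluster contained in $\{1,\dots,n\}$ tight if $D\le d_n$. With probability tending to one there are at least $nd_n^\gamma/C$ tight clusters. The arc from $W$ to $W+d_n$ contains $0$ or a response from another cluster with probability at most $(n+1)d_n\to0$. By Markov's inequality, with probability tending to one at least half the tight clusters occupy consecutive ranks.

Of three consecutive ranks, two lie in one slice, unless the ranks meet the fewer than $c$ unused observations. So the positive terms add up to at least $nd_n^{\gamma-2a}/C$, which is of larger order than $n^{1/2}$. □

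Next let the data be i.i.d., with $c=2$ and $X\sim\mathcal N(0,I_p)$, $p\ge2$. Given $X$, let $Y$ have density $1+\operatorname{sign}(X^{(1)})g(y)$ on $[0,1]$, where
$$g(y)=\tfrac12\sum_{j\ge1}j^{-2}\cos(2^j\pi y).$$
Li's model holds with $K=1$, $Y$ is uniform, and $m=(2/\pi)^{1/2}(g,0,\dots,0)^T$. Directly from the definition,
$$\operatorname{tr}B_n=\frac{n-1}{\pi}\int_0^1(1-x)^{n-2}\int_0^{1-x}\{g(u+x)-g(u)\}^2\,du\,dx .$$
By Parseval's identity the inner integral is at least $\frac12j^{-4}\sin^2(2^{j-1}\pi x)-4x$, for every $j$. Taking $2^j$ of order $n$ gives $\operatorname{tr}B_n\ge(\log n)^{-4}/C$ for large $n$. Thus $\hat\Lambda_n$ converges no faster than logarithmically, while $\mathcal S$ is estimated at rate $n^{-1/2}$.

## APPENDIX

**Technical results.** Except in Lemma A.8, we assume (M1) and (M2), and $s>2$ is a number with $\gamma(1-1/s)>1/2$. For bounded kernels this covers the i.i.d. case, with $\gamma=1$ and any $s>2$. We adjoin $U_t'$ to $\xi_t$, which does not change $\beta_k$, and put $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The locations are almost surely distinct. For sets, $|\cdot|$ denotes Lebesgue measure or cardinality. A sequence is *negligible* if it is $O(n^{-a})$ for every $a$.

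Fix $s'\in(2,s)$, and then $\alpha>0$ so small that
$$\begin{gathered}\alpha<\min\Big\{\frac1{40},\ \frac12-\frac1s,\ \frac{s-s'}{10s'}\Big\},\qquad \gamma(1-1/s)-2\alpha>\frac12,\\ 1-\gamma+\alpha<(\gamma-\alpha)(1-2/s-\alpha).\end{gathered} \tag{A.1}$$

We use three standard facts; see Rio (2017).

(a) The joint law of $k$ stretches of the chain, separated by at least $g$ time units, is within $k\beta_g$ in total variation of the product of their laws.

(b) For $a>2$, Davydov's inequality gives $|\operatorname{cov}\{f(Z_0),f(Z_k)\}|\le C\beta_k^{1-2/a}\|f\|_a^2$. Hence, for any set $J$ of times,
$$\operatorname{var}\sum_{t\in J}f(Z_t)\le C|J|\,\|f\|_a^2. \tag{A.2}$$

(c) By Berbee's lemma, a stretch starting at least $g$ units after time $t$ has a copy that is independent of $\mathcal F_t$ and differs from it with probability at most $\beta_g$. The copy is a function of the stretch, the data in $\mathcal F_t$ and an auxiliary uniform variable.

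The first three lemmas compare the sample locally with an i.i.d. sample. They use the block method familiar from extreme value theory.

**Lemma A.1.** *Let $0<a<1$. Outside an event of negligible probability, every subinterval of $[0,1]$ of length $n^{a-1}$ contains between $n^a/C$ and $Cn^a$ of $U_1,\dots,U_n$.*

**Proof.** Split the times into $\lceil n^{a/2}\rceil$ arithmetic progressions with that common difference. By (a), each progression is within a negligible distance of an i.i.d. sample. Apply Chernoff's bound to each progression and each interval of a grid with mesh about $n^{a-1}/3$. □

Put $\rho=n^{-39/40}$. The *window* at $u$ is the set of pairs $(t,Z_t)$ with $t\le n$ and $|U_t-u|\le\rho$. Let $\Delta_n(u_1,\dots,u_4)$ be the total variation distance between the joint law of the four windows and the product of their laws under $P_0$.

**Lemma A.2.** *We have $\int_{[0,1]^4}\Delta_n\le Cn^{-1/5}$. Consequently, if $\phi_u$ is a function of $u$ and the window at $u$, and $|\phi_u|\le a_n$, then*
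$$\Big|E\!\int\phi_u\,du-E_0\!\int\phi_u\,du\Big|\le Ca_nn^{-1/5},\qquad \operatorname{var}\int\phi_u\,du\le Ca_n^2n^{-1/5}. \tag{A.3}$$

**Proof.** We compare the actual windows with windows taken from four independent i.i.d. samples. Cut time into blocks of length $b=\lceil n^{1/4}\rceil$, and discard the last $g=\lceil n^{1/40}\rceil$ times of each complete block. In either experiment, a discarded time appears in some window with probability at most $8\rho ng/b\le Cn^{-1/5}$. By (a), the shortened blocks may be treated as independent.

Within one block, regard the windows as a random set of triples (window number, $t$, $Z_t$), and let $\nu$ be its size. The two experiments have the same mean measure. On one-element sets each law is dominated by this measure, and falls short of it by total mass $E\nu I(\nu\ge2)\le E\nu(\nu-1)$. So the distance between the two laws is at most twice the sum of the two values of $E\nu(\nu-1)$.

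By (M2), these values have integrals at most $Cb^2(\rho^2+\rho^{1+\gamma})$. Summing over the blocks gives at most $Cnb\rho^{3/2}\le Cn^{-1/5}$. □

**Lemma A.3.** *Let $N(u)=\sum_{t\le n}e^{-\kappa n|U_t-u|}$, where $\kappa>0$ is fixed. For all $k\ge1$ and $a>0$,*
$$E\sup_uN(u)^k=O(n^a),\qquad E\sum_{t\le n}N(U_t)^k=O(n).$$

**Proof.** By Lemma A.1, for every $a>0$ we have $\sup N\le n^a$ outside an event of negligible probability. This gives the first bound.

The part of $N(u)$ coming from outside the window is negligible. Apply (A.3) to the $k$th power of the other part, truncated at $n^{1/10}$. Since $E_0N(u)^k$ is bounded, we get $E\int N^k=O(1)$ for every $k$. Finally, $N$ varies by at most a factor $e^\kappa$ over a distance $1/n$, so $\sum_tN(U_t)^k\le Cn\int N^{k+1}$. □

We now treat $S_1$. The argument combines Lindeberg's replacement method with insertion costs, as used by Penrose and Yukich (2001). Cut time into blocks $I_1,I_2,\dots$ of length $b=\lceil n^\alpha\rceil$, the last possibly shorter. Let $Z_1^*,\dots,Z_n^*$ be an independent i.i.d. sample from $\pi$, and let $E^*$ integrate over it alone. Let $R_i$ consist of the $Z_t$ from blocks up to $i-2$ and the $Z_t^*$ from blocks after $i$. Regarding $S_1$ as a function of a finite set of points, define
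$$\nabla(z,R)=S_1(R\cup\{z\})-S_1(R),\qquad \psi_i(z)=E^*\nabla(z,R_i),$$
$$T(J)=\sum_i\sum_{t\in I_i\cap J}\{\psi_i(Z_t)-\pi\psi_i\}.$$
Note that $\nabla(z,R)$ involves only $z$ and its *neighbors*, the $c-1$ nearest points of $R$ on either side.

**Lemma A.4.** *If $\zeta$ has an envelope $w\in L^s(\pi)$, then*
$$E|S_1-E_0S_1-T(\{1,\dots,n\})|=o(n^{1/2}).$$
*Moreover, $\|T(J_n)\|_*\le C\|w\|_s\limsup(|J_n|/n)^{1/2}$ for nonrandom sets of times $J_n$.*

**Proof.** Put $\eta=n^{\alpha-1}$. Each $R_i$ contains the first third of the data or the last third of the starred sample. By Lemma A.1, outside an event of negligible probability, every interval of length $\eta$ contains at least $c$ points of each $R_i$ and at most $Cn^\alpha$ points in all. By Hölder's inequality the exceptional event contributes negligibly to the expectations below, and we work on its complement. There the neighbors of any $z$, in any set containing $R_i$, lie within $\eta$ of $z$.

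Let $\mathcal X_i$ consist of the $Z_t$ from blocks up to $i$ and the $Z_t^*$ from the later blocks. Build $\mathcal X_i$ from $\mathcal X_i\cap\mathcal X_{i-1}$ by inserting the $Z_t$, $t\in I_i$, one at a time. Inserting $Z_t$ changes $S_1$ by $\nabla(Z_t,R_i)$, unless $|U_t-U_{t'}|\le\eta$ for some $t'$ with $0<|t'-t|<2b$. This exception has probability at most $Cb\eta^\gamma$. The error is then at most $C\bar w_t$, where $\bar w_t$ is the largest value of $w$ among all points within $\eta$ of $U_t$. We have
$$\sum_t\bar w_t^s\le Cn^\alpha\sum_t\{w(Z_t)^s+w(Z_t^*)^s\}.$$
By Hölder's inequality and (A.1), the total expected error is of order at most
$$(n^{1+\alpha})^{1/s}(nb\eta^\gamma)^{1-1/s}\le Cn^{1-\gamma(1-1/s)+2\alpha}=o(n^{1/2}).$$
The same bound holds when $\mathcal X_{i-1}$ is built by inserting the $Z_t^*$, $t\in I_i$. Telescoping gives
$$S_1-S_1(\mathcal X_0)=\sum_i\sum_{t\in I_i}\{\nabla(Z_t,R_i)-\nabla(Z_t^*,R_i)\}+o(n^{1/2})\quad\text{in }L^1.$$
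Applying $E^*$ proves the first assertion.

Let $w_i(u)$ be the sum of $w$ over those neighbors of $u$ in $R_i$ that lie within $\eta$ of $u$. Then $|\nabla(z,R_i)|\le C\{w(z)+w_i(u)\}$, and $E\int w_i^s\le Cn^\alpha\|w\|_s^s$. Under $P_0$, $R_i$ is an i.i.d. sample of size at least $n/2$. Given one of its points, the set of $u$ having that point as a neighbor has expected length at most $C/n$. Thus $E_0\int w_i^{s'}\le C\|w\|_s^{s'}$. Now use
$$w_i^{s'}\le\min(w_i^{s'},n^{1/10})+n^{-(s-s')/(10s')}w_i^s,$$
and apply (A.3) to $E^*$ of the first term. With (A.1) and Jensen's inequality, this yields
$$\max_iE\|\psi_i\|_{s'}^{s'}\le C\|w\|_s^{s'}+o(1).$$

By (c), replace the data of block $i$, in the $i$th term of $T(J_n)$, by a copy independent of the blocks up to $i-2$. This changes $T(J_n)$ with negligible probability. Add the auxiliary variables to the filtration. Then the new terms with even $i$ are martingale differences, and so are those with odd $i$. By (A.2) the $i$th term has second moment at most $C|I_i\cap J_n|E\|\psi_i\|_{s'}^2$. The second assertion follows. □

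For the limit theorems we take a bounded $\mathbf R^p$-valued $f$ with $E\{f(Z)|U\}=0$, and
$$\zeta(z_1,\dots,z_c)=\frac1{c(c-1)}\sum_{a\ne b}f(z_a)^TAf(z_b). \tag{A.4}$$
Put $\tau^2=E\operatorname{tr}\{AV_f(U)AV_f(U)\}$. Under $P_0$, given the locations, the products belonging to different pairs of observations are centered and orthogonal. For fixed $d\ge1$, the expected sum of squares of the products for pairs whose ranks differ by $d$ is
$$E_0\sum_j\operatorname{tr}\{AV_f(U_{(j)})AV_f(U_{(j+d)})\}=n\tau^2+o(n).$$
This is clear for Lipschitz $V_f$, and follows in general by approximation in $L^1$.

Away from the ends, such a pair has coefficient $2(c-d)/\{c(c-1)\}$ in $S_1$, for $d<c$. Also $\sum_\omega|S_\omega|^2=c\sum_{a=1}^c(\sum_{j\equiv a}\zeta_j)^2$, and disjoint runs are orthogonal. Hence $E_0S_1=0$ and
$$n^{-1}E_0S_1^2\to\mu:=\frac{2(2c-1)}{3c(c-1)}\tau^2,\qquad n^{-1}E_0\sum_{\omega\in\mathbb T}|S_\omega|^2\to\frac{2\tau^2}{c-1}. \tag{A.5}$$

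The next lemma is an instance of what Hart (1996) calls whitening by windowing.

**Lemma A.5.** *For the kernel* (A.4) *and a bounded $h$ with $\pi h=0$,*
$$n^{-1/2}\Big\{S_1+\sum_th(Z_t)\Big\}\to_d\mathcal N(0,\sigma^2(h)+\mu).$$

**Proof.** Let $J$ consist of the first $q=\lceil b^{1/2}\rceil$ times of every block, and put
$$M_i=\sum_{t\in I_i\setminus J}(\psi_i-\pi\psi_i+h)(Z_t).$$
By Lemma A.4 and (A.2), it suffices to consider $\sum_iM_i$. The $\psi_i$ are uniformly bounded, so $|M_i|\le Cb=o(n^{1/2})$. By mixing, $E|E(M_i|\mathcal F_{(i-1)b})|\le Cb\beta_q$, and
$$E(M_i^2|\mathcal F_{(i-1)b})=|I_i|\sum_k\operatorname{cov}_k(\psi_i+h)+o(b)$$
in $L^1$, uniformly in $i$. Here $\operatorname{cov}_k(g)$ is the covariance of $g(Z_0)$ and $g(Z_k)$ with $g$ held fixed. It is $O(\beta_{|k|})$ for bounded $g$. By the martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1], we need only show that the conditional variances, summed and divided by $n$, converge in probability to $\sigma^2(h)+\mu$.

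Let $\pi_k$ be the law of $(Z_0,Z_k)$, and put $\mu_{ni}=E_0\pi(\psi_i^2)$. We claim that the following tend to zero in $L^2$, uniformly in $i$:
$$\pi\psi_i,\qquad\int\psi_i(z)h(z')\,d\pi_k,\qquad\int\psi_i(z)\psi_i(z')\,d\pi_k\ \ (k\ne0),\qquad\pi(\psi_i^2)-\mu_{ni}.$$

With negligible error, we may replace $\psi_i(z)$ by $\psi_i^\circ(z)$, computed from the points of $R_i$ within $\rho$ of $u$. This is a function of $z$ and the window at $u$. Conditioning on the locations shows that $E_0\psi_i^\circ(z)=0$ for every $z$. Therefore
$$|E\psi_i^\circ(z_1)\psi_i^\circ(z_2)|,\qquad\Big|E\prod_{a=1}^4\psi_i^\circ(z_a)\Big|,\qquad|\operatorname{cov}\{\psi_i^\circ(z_1)^2,\psi_i^\circ(z_2)^2\}|$$
are all at most $C\Delta_n(u_1,\dots,u_4)$. So is $|E\psi_i^\circ(z_1)^2-E_0\psi_i^\circ(z_1)^2|$. Now square the four quantities in the claim and use Fubini's theorem and Lemma A.2. For the third, note that the four locations have a density under $\pi_k\otimes\pi_k$, and that $\Delta_n$ is bounded and tends to zero in measure. This proves the claim.

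It remains to show that $n^{-1}\sum_i|I_i|\mu_{ni}\to\mu$. Under $P_0$, the $t$th martingale difference of $S_1$ is $\psi^{(t)}(Z_t)-\pi\psi^{(t)}$, where
$$\psi^{(t)}(z)=E^*\nabla(z,\{Z_1,\dots,Z_{t-1},Z_{t+1}^*,\dots,Z_n^*\}).$$
For $t\in I_i$, the set in braces is $R_i$ with at most $2b$ points added. Thus $E_0\pi|\psi^{(t)}-\psi_i|\le Cb\eta+o(1)\to0$. So the martingale difference has variance $\mu_{ni}+o(1)$, uniformly in $t$, and (A.5) finishes the proof. □

We turn to the roots $\omega\ne1$. The next lemma is the only source of our need for the Markov property. Its conditioning device resembles that used by Götze and Hipp (1983) to bound characteristic functions.

Put $q(a)=3\lceil a^{-\alpha}\rceil$. A set $H\subset[0,1]$ of measure $a>0$ is called *sparse* if $a\le a_0$ and
$$\sum_{k=1}^{q(a)}P\{U_0\in H,U_k\in H\}\le a/8 .$$
The constant $a_0$ is chosen in the proof below. Null sets also count as sparse.

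**Lemma A.6.** *To each measurable $\chi:[0,1]\to\mathbb T$ and $l\ge1$ one can attach $\Gamma_l(\chi)\in[0,1]$, with $\Gamma_l(1)=1$, so that the following hold.*

(i) *For all $\chi$, all measurable $v:[0,1]\to[0,1]$ and all states $x$,*
$$\Big|E\Big\{\prod_{t=1}^l\chi(U_t)v(U_t)\,\Big|\,\xi_0=x\Big\}\Big|\le\Gamma_l(\chi)+\theta_l(x).$$

(ii) *If $H=\{\chi\ne\chi'\}$ is sparse, then $\min\{\Gamma_l(\chi),\Gamma_l(\chi')\}\le2e^{-\kappa l|H|}+\theta_l'$.*

*Here $\kappa>0$, $\theta_l$ and $\theta_l'$ do not depend on $\chi$, $\chi'$ or $v$, and both $E\theta_l(\xi_0)$ and $\theta_l'$ are negligible as $l\to\infty$.*

**Proof.** Let $d_q(\chi)$ be the least probability of error in guessing $\prod_{t=1}^q\chi(U_t)$ from $(\xi_0,\xi_q)$. Combining two guesses shows that $d_q(\chi\bar\chi')\le d_q(\chi)+d_q(\chi')$. With $g=\lceil l^{\alpha/2}\rceil$ and $\kappa_0=1-\cos(\pi/c)$, define
$$\Gamma_l(\chi)=\inf_{q\ge1}\exp\{-\kappa_0d_q(\chi)\,[l/(q+g)]\}.$$

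(i) If $\Phi$ is $\mathbb T$-valued and $0\le\Upsilon\le1$, then
$$|E\Phi\Upsilon|\le1-\kappa_0\{1-\max_\omega P(\Phi=\omega)\}. \tag{A.6}$$
This holds because at most one root makes an angle less than $\pi/c$ with any given direction.

Put $\Psi(\xi_g)=E\{\prod_{t=g+1}^l\chi(U_t)v(U_t)|\xi_g\}$. The left side of (i) is at most $E|\Psi(\xi_g)|$ plus the total variation distance between the $g$-step law from $x$ and the stationary law. This distance has mean at most $\beta_g$.

Fix $q$, and take the blocks $(t_j,t_j+q]$ with $t_j=g+(j-1)(q+g)$, for $j\le k=[l/(q+g)]$. Condition on all the $\xi_t$ except those with $t_j<t<t_j+q$ for some $j$. The blocks become independent, and the law of each depends only on its two end states. By (A.6), $E|\Psi(\xi_g)|\le E\prod_j(1-\kappa_0p_j)$, where $p_j$ is a function of $(\xi_{t_j},\xi_{t_j+q})$ with mean $d_q(\chi)$. By (a), this is at most $\{1-\kappa_0d_q(\chi)\}^k+l\beta_g$. This proves (i).

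(ii) Let $a=|H|>0$ and $q=q(a)$. We first show that $d_q(\chi\bar\chi')\ge qa/8$. Let $\mathcal A$ be the event that $U_t\in H$ for some $t$ in $(q/3,2q/3]$. Let $\mathcal A_1\subset\mathcal A$ be the event that, in addition, no other time in $(0,q]$ has $U_t\in H$. Then $P(\mathcal A)\le qa/3$, and sparseness gives $P(\mathcal A_1)\ge(q/3)(a-a/4)=qa/4$.

Let $\mathcal B$ be the event that the best guess for $\chi\bar\chi'$ is not $1$. On $\mathcal B$ the product differs from $1$ with conditional probability at least $1/2$, so $P(\mathcal B)\le2qa$. The guess is wrong on $\mathcal A_1\setminus\mathcal B$. By (a),
$$d_q(\chi\bar\chi')\ge P(\mathcal A_1)-P(\mathcal A\cap\mathcal B)\ge\frac{qa}4-\frac23(qa)^2-3\beta_{q/3}.$$
We choose $a_0$ so that, for all $a\le a_0$, the right side is at least $qa/8$ and $qa\le1$.

It follows that one of $d_q(\chi)$ and $d_q(\chi')$ is at least $qa/16$. The minimum in (ii) is therefore at most
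$$2\exp\Big(-\frac{\kappa_0la}{16}\,\frac q{q+g}\Big).$$
Put $\kappa=\kappa_0/32$. If $a\le l^{-1/2}$, then $q\ge g$ and the bound is at most $2e^{-\kappa la}$. Otherwise it is at most $\theta_l':=2\exp(-\kappa l^{1/2}/g)$. □

The *anchor* of a run is its member with the latest time index. Each observation anchors at most $c$ runs. Suppose that $e$ is the $j$th run of the first $n-l$ observations, and let $u_e$ be the location of its anchor. Let $v_e$ equal $0$ on the interval spanned by $e$ and $1$ elsewhere. Let $\chi_u^\omega$ equal $\omega$ to the left of $u$ and $1$ elsewhere. A later observation breaks up $e$ if it falls inside $e$, and raises its rank by one if it falls to the left. So the contribution of $e$ to $S_\omega$ is exactly
$$y_{e,\omega}=\omega^{j-1}\zeta(e)\prod_{t=n-l+1}^n\chi_{u_e}^\omega(U_t)v_e(U_t). \tag{A.7}$$
Let $S_\omega(G,l)$ be the part of $S_\omega$ due to runs whose anchor has location in $G$ and time greater than $n-l$.

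**Lemma A.7.** *Let $\omega\ne1$, and let $\zeta$ have an envelope $w\in L^s(\pi)$. For Borel sets $G$ and $l\le n$,*
$$E|S_\omega(G,l)|\le C\|w\|_s\,n^{1/2}(l/n)^{1/2-1/s}\lambda(G)+o(n^{1/2}),$$
*where $\lambda(G)$ is bounded and tends to zero as $|G|\to0$.*

**Proof.** We first divide $[0,1]$ into cells within which Lemma A.6 applies. For a dyadic interval $I$ of length $x$, let $3I$ be the concentric interval of length $3x$. Call $I$ *crowded* if
$$\sum_{k\le q(x/2)}P\{U_0\in3I,U_k\in3I\}>x/16 .$$
Summing over $I$ and using (M2), we find at most $Cx^{\gamma-\alpha-1}$ crowded intervals of length $x$.

Fix $j_0$ with $2^{-j_0}\le a_0$. The *level* of $u$ is the least $j\ge j_0$ such that no dyadic interval of length at most $2^{-j}$ containing $u$ is crowded. It is finite for almost every $u$, by the Borel–Cantelli lemma. Let $\mathcal L_j$ be the set of points of level $j$. Its *cells* are its nonempty intersections with the dyadic intervals of length $2^{-j}$. For $j>j_0$, $\mathcal L_j$ is covered by crowded intervals of length $2^{1-j}$. Hence
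$$\#\{\text{cells of level }j\}\le C2^{j(1-\gamma+\alpha)},\qquad|\mathcal L_j|\le C2^{-j(\gamma-\alpha)}.$$
If $u<u'$ lie in one cell, then $[u,u')$ is sparse. To see this, take the dyadic interval $I\ni u$ whose length $x$ satisfies $x/2<u'-u\le x$. It is not crowded, and $[u,u')\subset3I$.

With $\vartheta=1-2/s-\alpha$, define
$$\lambda(G)=\sum_j2^{j(1-\gamma+\alpha)/2}|G\cap\mathcal L_j|^{\vartheta/2}.$$
By (A.1) and dominated convergence, $\lambda$ has the stated properties.

Put $l_0=l$ and $l_{i+1}=[l_i/2]$, and stop as soon as $l_i\le n^\alpha$. The runs anchored in the last $n^\alpha$ times contribute at most $Cn^\alpha\max_tw(Z_t)$. This has mean $O(n^{\alpha+1/s})=o(n^{1/2})$.

Now consider the runs anchored at times in $J=(n-l_i,n-l']$, where $l'=l_{i+1}$. Their contribution is $\sum_ey_{e,\omega}$, with $l'$ in place of $l$ in (A.7). The sum is over the runs of the first $n-l'$ observations that are anchored in $J$ and have $u_e\in G$. If $u_e$ and $u_{e'}$ lie in one cell, Lemma A.6 with $\chi'=1$ gives
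$$|E(y_{e,\omega}\bar y_{e',\omega}|\mathcal F_{n-l'})|\le|\zeta(e)\zeta(e')|\{2e^{-\kappa l'|u_e-u_{e'}|}+\theta\},$$
where $\theta=\theta_{l'}(\xi_{n-l'})+\theta_{l'}'$ has negligible mean. Put $N(u)=\sum_{t\in J}e^{-\kappa l'|U_t-u|}$. For each cell $D$ it follows that
$$E\Big(\Big|\sum_{u_e\in D}y_{e,\omega}\Big|\ \Big|\ \mathcal F_{n-l'}\Big)\le C\Big\{\sum_{u_e\in D}\zeta(e)^2N(u_e)\Big\}^{1/2}+\theta^{1/2}\sum_{u_e\in D}|\zeta(e)| .$$

The last term, summed over all cells, has negligible mean. For the other term, use Hölder's inequality with exponents $s/2$, $1/\alpha$ and $1/\vartheta$. Since $|J|$ is $l'$ or $l'+1$, Lemma A.3 applied to the stretch $J$ gives
$$E\sum_{u_e\in\mathcal L_j}\zeta(e)^2N(u_e)\le C(n\|w\|_s^s)^{2/s}\,l'^{\,\alpha}\,(l'|G\cap\mathcal L_j|)^\vartheta .$$
Apply the Cauchy–Schwarz inequality over the cells of level $j$, and then sum over $j$. The contribution of $J$ has expected modulus at most $C\|w\|_sn^{1/2}(l'/n)^{1/2-1/s}\lambda(G)$ plus a negligible term. Summing over $i$ proves the lemma. □

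**Lemma A.8.** *For an i.i.d. sample and an envelope $w\in L^2(\pi)$, both $\operatorname{var}S_1$ and $E|S_\omega|^2$, $\omega\ne1$, are at most $Cn\|w\|_2^2$.*

**Proof.** Deleting one observation changes $S_1$ by at most $C$ times the sum of $w$ over that observation and its neighbors. So the Efron–Stein inequality gives the first bound.

In $E|S_\omega|^2$, overlapping runs contribute at most $Cn\|w\|_2^2$. For two disjoint runs, condition on their $2c$ members, with locations $u_1<\dots<u_{2c}$. Put $x=u_{c+1}-u_c$ and $y=u_1+1-u_{2c}$, and let $z=1-x-y$ be the total length spanned by the two runs. Integrating over the other observations produces a factor of modulus
$$|y+\omega x|^{n-2c}\le\exp[-(n-2c)\{z+(2-|1+\omega|)\min(x,y)\}].$$
The product of the two kernels is at most $C\sum_{a\le2c}w(z_a)^2$ in modulus. For fixed $u_a$, the $2c-2$ spacings inside the runs, together with either $x$ or $y$, are linear coordinates for the other locations. So the factor has integral $O(n^{1-2c})$ over those locations. There are at most $n^{2c}$ choices of the members, and the bound follows. □

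**Theorem A.9.** *For the kernel* (A.4) *and a bounded $h$ with $\pi h=0$,*
$$n^{-1/2}\Big\{S_1+S'+\sum_th(Z_t)\Big\}\to_d\mathcal N\Big(0,\sigma^2(h)+\frac{2\tau^2}{c-1}\Big).$$

**Remark.** As in Theorem A.4 of Hsing and Carroll, the limit arises as a convolution through a conditional limit theorem. Here we condition on the early observations instead of the responses.

**Proof.** Fix $\delta\in(0,1/2)$ and put $l=[\delta n]$.

*Step 1: a good set of locations.* Let $p_k$ be the density of $(U_0,U_k)$. The function $\varphi=\sum_{k\ge1}|p_k-1|$ has integral at most $2\sum_k\beta_k<\infty$. Put
$$\varphi_M(u)=\int\varphi(u,v)I\{\varphi(u,v)>M\}\,dv .$$
Let $G$ be the set of $u$ such that $\int_I\varphi_M\le|I|/16$ for every closed interval $I\ni u$. By the Hardy–Littlewood maximal inequality, $|G^c|\le\delta$ for a suitable $M$.

If $H$ has measure $a$ and is a finite union of disjoint intervals with endpoints in $G$, then
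$$\sum_{k\le q(a)}P\{U_0\in H,U_k\in H\}\le q(a)a^2+Ma^2+a/16 .$$
So there is an $a_1>0$ such that every such $H$ with $|H|\le a_1$ is sparse.

Let $W=\sum y_{e,\omega}$, summed over $\omega\ne1$ and over the runs $e$ of the first $n-l$ observations with $u_e\in G$. This sum is real, and
$$S'-W=\sum_{\omega\ne1}\{S_\omega(G^c,n)+S_\omega(G,l)\}.$$
By Lemma A.7, $\|S'-W\|_*\to0$ as $\delta\to0$. Define
$$\nu_n=n^{-1}E_0\sum_{\omega\ne1}\Big|\sum_ey_{e,\omega}\Big|^2 .$$
Only overlapping runs contribute to this expectation. The expected number of runs of the full sample that are omitted from $W$ is at most $2c\delta n$. By (A.5),
$$\limsup_{n\to\infty}\big|\nu_n+\mu-2\tau^2/(c-1)\big|\le C\delta. \tag{A.8}$$
We shall prove that, for every $k\ge1$,
$$n^{-k/2}E(W^k|\mathcal F_{n-l})-\mathfrak m_k\nu_n^{k/2}\to0\quad\text{in }L^1, \tag{A.9}$$
where $\mathfrak m_k$ is the $k$th standard normal moment.

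Fix $L\ge1$. Two indices $(e,\omega)$ and $(e',\omega')$ are *linked* if $\omega\omega'=1$ and $|u_e-u_{e'}|\le L/n$. A $k$-tuple of indices is *paired* if its entries can be divided into linked pairs. Expand $W^k$ as a sum over $k$-tuples. Below, $N$ is as in Lemma A.3, with a sufficiently small decay constant depending on $k$ and $\delta$.

*Step 2: tuples that are not paired.* Fix $\omega_1,\dots,\omega_k$. For $\mathbf u\in G^k$ put $\chi_{\mathbf u}=\prod_i\chi_{u_i}^{\omega_i}$. By (A.7) and Lemma A.6(i), a tuple with anchor locations $\mathbf u$ has conditional expectation of modulus at most $C\{\Gamma_l(\chi_{\mathbf u})+\theta_l(\xi_{n-l})\}$.

Cover $G^k$ by finitely many cubes of side $a_1/k$. In each cube, choose a nonrandom $\mathbf u^0\in G^k$ at which $\Gamma_l(\chi_{\mathbf u})$ is at least half its supremum over the part of $G^k$ in that cube. For $\mathbf u\in G^k$ in the same cube, the set $H=\{\chi_{\mathbf u}\ne\chi_{\mathbf u^0}\}$ is sparse by Step 1. Lemma A.6(ii) then gives
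$$\Gamma_l(\chi_{\mathbf u})\le2\min\{\Gamma_l(\chi_{\mathbf u}),\Gamma_l(\chi_{\mathbf u^0})\}\le4e^{-\kappa l|H|}+2\theta_l'.$$
The terms $\theta_l$ and $\theta_l'$, summed over all tuples, have negligible mean.

Attach the multiplier $\omega_i$ to $u_i$ and $\bar\omega_i$ to $u_i^0$. Sort these $2k$ points, and cut the list wherever the running product of the multipliers equals $1$. Every resulting group has at least two members and product $1$, and $|H|$ is the sum of the diameters of the groups. Call a group *free* if it contains no coordinate of $\mathbf u^0$.

Fix the cube and the division of the $2k$ labels into groups, and let $j\le k/2$ be the number of free groups. In each group, take as base point a coordinate of $\mathbf u^0$ if there is one, and any member otherwise. The diameter is at least $k^{-1}$ times the sum of the distances from the $u_i$ in the group to the base point. Therefore the sum of $e^{-\kappa l|H|}$ over the corresponding tuples is at most $Cn^j(1+\sup N)^k$. If $j<k/2$, its mean is $o(n^{k/2})$ by Lemma A.3.

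If $j=k/2$, the $u_i$ form pairs with conjugate multipliers. For a tuple that is not paired, one of these pairs has diameter greater than $L/n$. The sum over such tuples is at most
$$Ce^{-\kappa lL/(2n)}\Big\{\sum_tN(U_t)\Big\}^{k/2}.$$
By Lemma A.3, the tuples that are not paired thus contribute at most $Ce^{-\kappa\delta L/2}+o(1)$ in $L^1$ to $n^{-k/2}E(W^k|\mathcal F_{n-l})$. Here $C$ does not depend on $L$. Letting $L\to\infty$ proves (A.9) for odd $k$.

*Step 3: paired tuples.* Let $k$ be even. Let $Q$ be the sum of $y_{e,\omega}y_{e',\omega'}$ over all ordered linked pairs. The sum over the paired tuples differs from $\mathfrak m_kQ^{k/2}$ only through tuples that admit two different pairings. The union of two different pairings has at most $k/2-1$ connected components. So the number of these tuples is at most $C_Ln^{k/2-1}(1+\sup N)^k$, which has mean $o(n^{k/2})$.

Write $Q/n=\int\phi_u\,du$, where $\phi_u$ collects the terms of $Q$ for which $u_e$ lies in the same interval $[(i-1)/n,i/n)$ as $u$. A nonzero term equals $\omega^{j-j'}\zeta_j\zeta_{j'}$, where $j$ and $j'$ number the two runs in the full sample. It involves only the difference of the ranks. By Lemma A.1, outside an event of negligible probability, every $\phi_u$ can therefore be computed from the window at $u$ and has modulus at most $n^{1/20}$. In all cases $|\phi_u|\le Cn^2$.

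Applying (A.3) to the truncated window version of $\phi_u$ gives $(Q-E_0Q)/n\to_p0$. Since $|Q|\le C_L\sum_tN(U_t)$, Lemma A.3 shows that the convergence also holds in $L^{k/2}$.

Finally, $E_0Q$ and $n\nu_n$ differ only through overlapping runs of the full sample whose anchors are more than $L/n$ apart. The spacings sum to at most one, so there are at most $Cn/L$ such pairs. Hence $E_0Q/n=\nu_n+O(1/L)$. Combining this with Step 2 and letting $L\to\infty$ proves (A.9).

*Step 4: conclusion.* Every subsequence has a further subsequence along which $\nu_n$ converges and (A.9) holds almost surely for all $k$. The method of moments then shows that, for real $x$,
$$E\{\exp(ixn^{-1/2}W)|\mathcal F_{n-l}\}-\exp(-x^2\nu_n/2)\to_p0 .$$
By Lemma A.4 and (A.2), $S_1+\sum_th(Z_t)$ differs from the $\mathcal F_{n-l}$-measurable variable
$$T(\{1,\dots,n-l\})+\sum_{t\le n-l}h(Z_t)$$
by a term whose $\|\cdot\|_*$ is at most $C\delta^{1/2}$. Condition on $\mathcal F_{n-l}$, and use Lemma A.5 and (A.8). As $n\to\infty$, the characteristic function of the variable in the theorem equals
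$$\exp[-x^2\{\sigma^2(h)+2\tau^2/(c-1)\}/2]$$
up to an error whose upper limit tends to zero with $\delta$. Since $\delta$ is arbitrary, the proof is complete. □
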